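# Limits of Data-Dependent Upper Bounds in Branch and Bound for Random Maximum Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang et al. extracted from the greedy algorithm an upper bound $\Lambda$ for budgeted submodular maximization. They reported that it accelerates branch and bound by orders of magnitude on random unit-cost coverage instances. We determine how far this acceleration extends. Consider $n$ objects and $n$ words joined independently with probability $p$, where $np=n^{\delta+o(1)}$ and $0<\delta<1$, and a polynomially large budget. Outside windows around three thresholds, we find the size of the smallest search tree that branches on single objects. As the budget grows, the size is first at most linear in the budget, then stretched exponential with an explicit leading constant in the exponent, and then that of exhaustive search up to a factor $1+o(1)$ in the exponent. In all three ranges, the same asymptotics hold for the plain marginal-gain bound, for $\Lambda$, and for the Nemhauser–Wolsey linear program over all $2^n$ base sets. Once the budget suffices to cover every word, the picture changes: past the third threshold, $\Lambda$ prunes the root while the plain bound needs $2^{1/p}$ leaves. We also give lower bounds for $\Lambda$ when $np$ is constant.

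## 1 Introduction

Let $f\colon 2^V\to\mathbb R$ be a set function, and write $f(v\mid S):=f(S\cup\{v\})-f(S)$. The function is *monotone submodular* if these marginal gains are non-negative and can only shrink as $S$ grows. A basic example is coverage. Each object $v\in V$ contains a set $\Gamma(v)\subseteq W$ of words, and $f(S)=|\Gamma(S)|$ counts the words contained in at least one object of $S$. With unit costs and an integer budget $b$, the problem is
$$\max_{S\subseteq V} f(S)\quad\text{s.t. } |S|\le b .$$

Tang et al. [1] made two contributions to the version with general costs. The first was an approximation factor of $0.405$ for the modified greedy algorithm. This factor was later improved [2, 3] and then determined exactly [4].

The second was a data-dependent upper bound. For any *base set* $S$, the optimum is at most $f(S)$ plus the best fractional packing of the marginal gains $f(v\mid S)$. Their bound $\Lambda$ is the least such value over the prefixes of the greedy solution. They tested $\Lambda$ inside branch and bound on random bipartite graphs, against the bound that uses the empty prefix only, and observed speedups of up to four orders of magnitude. This raises two questions. Does the speedup survive as the instances grow? If not, can it be restored by choosing better base sets, or by combining them in a linear program as in the follow-up work [5]?

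We answer both questions in the same random model, for polynomially large degrees and budgets, away from three thresholds. Below the budget needed to cover all words, neither $\Lambda$ nor the linear program over all base sets changes the leading term in the exponent of the tree size. The lower bounds hold for every rule that branches on single objects, even if the optimal value is supplied in advance. The matching upper bounds use only the weakest of the three bounds.

## 2 Branch and Bound and Tree Sizes

A *node* is a pair $[A,B]$ with $A\subseteq B\subseteq V$ and $|A|\le b$. The objects of $A$ are *included*, those of $E:=V\setminus B$ are *excluded*, and those of $F:=B\setminus A$ are *free*. A *search tree* has root $[\emptyset,V]$. Each internal node has $|A|<b$, picks a free object $v$, and has children $[A\cup\{v\},B]$ and $[A,B\setminus\{v\}]$.

For a base set $S\supseteq A$, define
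$$U_S(A,B):=f(S)+\max_{T\subseteq F,\ |T|\le b-|A|}\ \sum_{v\in T}f(v\mid S).$$
We compare three upper bounds on the best solution in a node.

- The *plain bound* is $U_0:=U_A$. It is the baseline in [1], where it represents the data-correcting algorithm [6].
- The bound $U_\Lambda$ of [1] is the minimum of $U_S$ over the sets visited by the greedy algorithm when it starts from $A$ and selects from $F$. These sets include $A$ itself. Ties may be broken arbitrarily.
- The *Nemhauser–Wolsey bound* [7] uses all base sets at once:
$$U_{\rm NW}(A,B):=\max_x\ \min_{S\subseteq V}\Phi_S(x),\qquad \Phi_S(x):=f(S)+\sum_{v\in V}x_vf(v\mid S).$$
Here $x$ ranges over the *fractional points* of the node, that is, $x\in[0,1]^V$ with $\sum_vx_v\le b$, $x=1$ on $A$ and $x=0$ on $E$.

Let $\mathrm{OPT}$ be an optimal solution of size $b$. Since $f$ is integer valued, we say that a bound $U$ *prunes* a node if $U(A,B)<f(\mathrm{OPT})+1$. No incumbent solution allows more pruning than this. Let $N_0$, $N_\Lambda$ and $N_{\rm NW}$ be the least number of leaves of a search tree whose leaves are all pruned by the respective bound. For $S\supseteq A$ we have $\max_x\Phi_S(x)=U_S$. Hence $U_{\rm NW}\le U_\Lambda\le U_0$, and
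$$N_{\rm NW}\le N_\Lambda\le N_0. \tag{1}$$

As in [1], let $|V|=|W|=n$, and let each object contain each word independently with probability $p$. Define
$$b_*:=n^{-1/4}p^{-3/4},\qquad \tau:=\frac{\ln(np)}{p},\qquad G:=\frac{b^2np^2}{2},\qquad \kappa:=\Big(\frac b{b_*}\Big)^2\sqrt{\frac{\ln(n/b)}2},$$
$$c^*:=\max_{z>0}\frac{(1-\mathrm e^{-z})^2}{z}\approx0.407 .$$

**Theorem 1.** *Fix $\delta,\varepsilon\in(0,1)$. Let $np=n^{\delta+o(1)}$ and $n^\varepsilon\le b\le n/2$. Let $N$ be any one of $N_0,N_\Lambda,N_{\rm NW}$. The following hold with probability tending to $1$.*

*(i) If $b\le n^{-\varepsilon}b_*$, then $N=O(b)$.*

*(ii) If $n^{\varepsilon}b_*\le b\le n^{-\varepsilon}b_*^2$, then*
$$\ln N=(c^*+o(1))\,\kappa\,\ln\frac{\min\{b,G\}}{\kappa}.$$

*(iii) If $n^{\varepsilon}b_*^2\le b\le(1-\varepsilon)\tau$, then $\ln N=(1+o(1))\ln\binom nb$.*

*(iv) If $b\ge(1+\varepsilon)\tau$, then $N_\Lambda=N_{\rm NW}=1$, whereas $N_0\ge2^{1/p}$.*

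For example, when $p=n^{-2/3}$ the thresholds are $n^{1/4}$, $n^{1/2}$ and $\frac13n^{2/3}\ln n$. Ranges (i) and (ii) are empty if $\delta\ge2/3$. In ranges (ii) and (iii), the theorem gives $N_0=N_{\rm NW}^{1+o(1)}$, which limits the benefit of every bound between $U_{\rm NW}$ and $U_0$. Factors of the form $N^{o(1)}$ can be large, so this does not contradict the timings reported in [1] for $n=100$.

## 3 Proof of Theorem 1

Most of the work concerns range (ii). There the plain bound exceeds the optimum by about $G$, because it counts twice the words shared by two objects of large degree. Excluding such an object lowers the bound by roughly the amount by which its degree exceeds the $b$-th largest degree. The size of the tree is governed by the number of exclusions that the remaining double counting can pay for. We show that this number peaks at $c^*\kappa$, and that neither a different branching order nor other base sets reduce it.

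### 3.1 Notations and Definitions

Constants, including those written $C$, may depend on fixed parameters and may change between lines. "Whp" means with probability tending to $1$, and $o(1)$ terms involving random quantities are meant in probability. Put
$$L:=\ln n,\qquad D:=np,\qquad \sigma:=3\sqrt{DL},\qquad \mu:=np^2,\qquad g(k):=n(1-p)^k .$$

Let $d(v):=|\Gamma(v)|$ and $d(X):=\sum_{v\in X}d(v)$. Order the objects $v_1,\dots,v_n$ by non-increasing degree, breaking ties by label. Set
$$H:=\{v_1,\dots,v_b\},\qquad K:=\{v_1,\dots,v_{2b}\},\qquad\lambda:=d(v_b).$$

The *overlap* $I(X)$ is the sum of $|\Gamma(u)\cap\Gamma(v)|$ over unordered pairs of distinct objects of $X$. For disjoint $X$ and $Y$, let $I(X,Y)$ be the same sum over $X\times Y$, and write $I(u,X):=I(\{u\},X\setminus\{u\})$. Counting word by word gives
$$f(X)\ge d(X)-I(X),\qquad f(u\mid X)\ge d(u)-I(u,X)\quad(u\notin X). \tag{2}$$

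The next three lemmas contain all the probabilistic input. They are proved in Appendix A.

**Lemma 2.** *Whp:*

*(a) Every object and every word has degree between $D-\sigma$ and $D+\sigma$.*

*(b) Every $X\subseteq V$, with $k=|X|$, satisfies $|n-f(X)-g(k)|\le C\big(\sqrt{kL\min\{g(k),kD\}}+kL\big)$.*

*(c) Any $X\subseteq V$ and $Z\subseteq W$ are joined by at least $p|X||Z|-2\sqrt{np|X||Z|}$ edges.*

In ranges (i) and (ii) we also use
$$\eta:=\sqrt{\frac{D}{2\ln(n/b)}},\qquad\omega:=100(b\mu+L^2),\qquad m:=\min\{b,G\}.$$
Note that $\kappa=G/\eta$. Both ranges have $b\le n^{-\varepsilon}b_*^2$, which is equivalent to $b\mu\le n^{-\varepsilon}\sqrt D$. Consequently $bp\le n^{-\varepsilon}$, $\ln(n/b)=\Theta(L)$ and $\omega=o(\eta)$. Lemma 2(b) then gives
$$f(X)\ge|X|D/2\qquad\text{whenever }|X|\le3b. \tag{3}$$
In range (i), $\kappa\le n^{-2\varepsilon+o(1)}$. In range (ii), $\kappa\ge n^{2\varepsilon}$ and $m/\kappa=\min\{2\eta/(b\mu),\eta\}\ge n^{\Omega(1)}$.

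**Lemma 3.** *In ranges (i) and (ii), whp:*

*(a) For each fixed $\rho>0$, $d(v_{\lceil\rho b\rceil})=\lambda+(\ln(1/\rho)+o(1))\eta$.*

*(b) For all $1\le y\le\eta$, at most $C(yb/\eta+L)$ objects have degree in $[\lambda-y,\lambda+y]$. If $yb/\eta\le n^{-\varepsilon}$, at most $C$ objects do.*

**Lemma 4.** *In ranges (i) and (ii), condition on object degrees that lie in $[D-\sigma,D+\sigma]$.*

*(a) Whp $I(u,K)\le\omega$ for every $u\in V$.*

*(b) Let $X$ be a set determined by the degrees. Then $\mathbb E\,I(X)\le|X|^2\mu$ and $\Pr[I(X)>|X|^2\mu+L^2]\le L^{-2}$. In range (ii), if $|X|=(\rho+o(1))b$ for a fixed $\rho>0$, then whp $I(X)=(\rho^2+o(1))G$.*

*(c) Whp $f(X)\le d(X)-I(X)+o(G)$, uniformly over $X\subseteq K$.*

Below we work on the events supplied by these lemmas, so all conclusions hold whp.

### 3.2 Main Proof

We begin with the upper bounds in ranges (i) and (ii). Let $R:=\{v: d(v)\ge\lambda-\omega\}$. Since $\omega=o(\eta)$, Lemma 3(a) gives $H\subseteq R\subseteq K$ and $|R|=(1+o(1))b$. Write $a^+:=\max\{a,0\}$.

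**Lemma 5.** *In ranges (i) and (ii), every node with $A\cup E\subseteq R$ satisfies*
$$U_0(A,B)\le f(\mathrm{OPT})+I(F\cap R)-\sum_{v\in E\cap H}(d(v)-\lambda-\omega)^+ .$$

*Proof.* Let $T$ attain the maximum in $U_0$, with $|T|=b-|A|$, and put $X:=A\cup T$. Counting the words outside $\Gamma(A)$ gives
$$f(A)+\sum_{v\in T\cap R}f(v\mid A)\le f(X\cap R)+I(T\cap R).$$
Objects outside $R$ have degree below $\lambda-\omega$. Therefore
$$U_0(A,B)\le f(X\cap R)+I(F\cap R)+|T\setminus R|\,(\lambda-\omega). \tag{4}$$

Fix a bijection between $H\setminus X$ and $X\setminus H$. Starting from the set $X\cap R$, process each matched pair $v\in H\setminus X$, $u\in X\setminus H$ as follows.

- If $u\notin R$, insert $v$. By (2) and Lemma 4(a), the value rises by at least $d(v)-\omega\ge(\lambda-\omega)+(d(v)-\lambda-\omega)^+$.
- If $u\in R$ and $d(v)>\lambda+\omega$, replace $u$ by $v$. Since $d(u)\le\lambda$, the value rises by at least $d(v)-\lambda-\omega$.
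- Otherwise, do nothing.

All intermediate sets lie in $K$, so Lemma 4(a) applies throughout. The final set has at most $b$ objects, so its value is at most $f(\mathrm{OPT})$. The first case occurs exactly $|T\setminus R|$ times, and $E\cap H\subseteq H\setminus X$. Adding the gains and comparing with (4) proves the lemma. ∎

**Lemma 6.** *In range (i), $N_0=O(b)$. In range (ii), $\ln N_0\le(c^*+o(1))\kappa\ln(m/\kappa)$.*

*Proof.* Call $v_i\in R$ *active* if it shares a word with some $v_j\in R$, $j>i$. Branch on the active objects in order, stopping at pruned nodes. Nodes with $|A|=b$ are pruned. Once all active objects are fixed we have $I(F\cap R)=0$, so Lemma 5 prunes the node. The number $M$ of active objects is at most $\min\{2b,I(K)\}$.

For $y\ge2\omega$, let $R_y:=\{v\in R:d(v)\le\lambda+y\}$. Consider a node that branches on an object $v$ with $y:=d(v)-\lambda>2\omega$. Its excluded objects precede $v$, so they have degree at least $\lambda+y$ and lie in $H$. In any overlapping pair in $F\cap R$, the earlier object is active and free, so the pair lies in $R_y$. Since the node is not pruned, Lemma 5 gives
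$$|E|\le J:=\Big\lfloor\sup_{y\ge2\omega}\frac{I(R_y)}{y-\omega}\Big\rfloor .$$
A node is determined by its depth and its set $E$. All remaining branchings are on the active objects of $R_{2\omega}$. If there are $M'$ of these, then
$$N_0\le2^{M'}\Big(1+M\sum_{j\le J}\binom Mj\Big). \tag{5}$$

*Estimating $J$.* Apply Lemma 4(b) to $K$ and to the $O(L)$ sets $R_y$ with $y=2^i\omega\le\eta$, $i\ge1$. This gives $I(K)\le8G+L^2$. For $2\omega\le y\le\eta/2$, round $y$ up to such a value and use Lemma 3(b). Since $L^2\mu=o(\omega)$, we get
$$I(R_y)\le C(yb/\eta+L)^2\mu+L^2\le C\kappa y^2/\eta+\omega/2 .$$
Hence
$$\frac{I(R_y)}{y-\omega}\le\begin{cases}C\kappa y/\eta+1/2,&2\omega\le y\le\eta/2,\\ 16\kappa\eta/y+o(1),&y\ge\eta/2.\end{cases} \tag{6}$$
In range (i), it follows that $J=0$.

In range (ii), fix $z>0$. Lemma 3(a) gives $|R_{z\eta}|=(1-\mathrm e^{-z}+o(1))b$, so Lemma 4(b) gives
$$\frac{I(R_{z\eta})}{z\eta-\omega}=\Big(\frac{(1-\mathrm e^{-z})^2}z+o(1)\Big)\kappa .$$
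As $I(R_y)$ is monotone in $y$, a finite grid makes this estimate uniform on compact subintervals of $(0,\infty)$. Inequality (6) handles small and large $z$. Thus $J\le(c^*+o(1))\kappa$.

*Estimating $M'$.* An active object of $R_{2\omega}$ overlaps a later object of $R_{2\omega}$, so $M'\le\min\{|R_{2\omega}|,I(R_{2\omega})\}$. If $b\mu\ge L^2$, then $\omega b/\eta=O(\kappa)$, and Lemma 3(b) gives $|R_{2\omega}|=O(1+\kappa)$ in both ranges. If $b\mu<L^2$, then $\omega=O(L^2)$, and the conditional expectation of $I(R_{2\omega})$ is $O(\kappa L^4/\eta+L^4/b)=o(1+\kappa)$. Markov's inequality then applies. In either case $M'=O(1+\kappa)$.

In range (i), (5) now gives $N_0=O(b)$. In range (ii), we have $M\le9m$. The bound $\sum_{j\le k}\binom Mj\le(9\mathrm em/k)^k$, with $k=(c^*+o(1))\kappa\ge J$, gives
$$\ln N_0\le(c^*+o(1))\kappa\ln(m/\kappa)+O(\kappa+L).$$
The last term is of lower order. ∎

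Next we prove the matching lower bound. Fix $\rho\in(0,1)$ and $0<\gamma<\rho^2/5$, and define
$$Y:=\{v_i:(1-\rho)b<i\le b\},\qquad Q:=\{v_i:b<i\le(1+\gamma)b\},\qquad P:=H\cup Q\subseteq K .$$

**Lemma 7.** *In range (ii), $f(\mathrm{OPT})\le d(H)-(1-\gamma)G$.*

*Proof.* Let $H'$ consist of the first $\lceil(1-\gamma/3)b\rceil$ objects, and let $j:=|H'\setminus\mathrm{OPT}|$. By Lemma 3(a), every object of $H'$ has degree at least $\lambda+\omega$. So (2) and Lemma 4(a) give
$$f(\mathrm{OPT}\cap H')\le f(H')-j\lambda .$$
The set $\mathrm{OPT}\setminus H'$ has $|H\setminus H'|+j$ objects, so its total degree is at most $d(H\setminus H')+j\lambda$. By subadditivity and Lemma 4(b, c),
$$f(\mathrm{OPT})\le f(H')+d(H\setminus H')\le d(H)-\big((1-\gamma/3)^2-o(1)\big)G\le d(H)-(1-\gamma)G .\qquad∎$$

The next lemma shows that additional base sets do not remove the double counting among free objects. Its proof moves an integral solution slightly into the interior, so that enlarging the base set adds at least as much value as it removes.

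**Lemma 8.** *In range (ii), let $[A,B]$ be a node. Suppose that $A\subseteq X\subseteq B\cap P$, $|X|=b$ and $|(B\cap P)\setminus X|\ge\gamma b/2$. Then, uniformly over these choices,*
$$U_{\rm NW}(A,B)\ge d(X)-I(P)+I(P\setminus A)-o(G).$$

*Proof.* Set $x_u:=1$ on $A$ and $x_u:=1-I(u,P)/d(u)$ on $X\setminus A$. These numbers lie in $[0,1]$, because $I(u,P)\le\omega=o(D)$. The total mass removed from $X$ is
$$s\le\frac{2I(P)}{D-\sigma}=O(G/D)=o(b).$$
Spread $s$ evenly over $(B\cap P)\setminus X$, so that each of these objects receives $o(1)$. Set all other coordinates to zero. Then $x$ is a fractional point of the node, and
$$(1-x_u)d(u)\ge I(u,P)\qquad\text{for all }u\in P\setminus A, \tag{7}$$
$$\sum_vx_vd(v)\ge d(X)-2\sigma s=d(X)-o(G). \tag{8}$$

Consider any $S\subseteq V$. Since $x=1$ on $A$, submodularity gives $\Phi_{S\cup A}(x)\le\Phi_S(x)$. We may therefore assume $A\subseteq S$. Put $S_1:=S\cap P$ and $S_2:=S\setminus P$. If $|S_2|\ge3b$, then (3) gives $\Phi_S(x)\ge3bD/2\ge d(X)$, which suffices. Assume $|S_2|<3b$. Counting word by word as in (2),
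$$f(S)\ge d(S_1)-I(S_1)+f(S_2)-I(S_1,S_2),$$
and $x_vf(v\mid S)\ge x_vd(v)-I(v,S)$ for $v\in P\setminus S$. Adding these inequalities yields
$$\Phi_S(x)\ge\sum_vx_vd(v)-I(P)+\Big[I(P\setminus S_1)+\sum_{u\in S_1\setminus A}(1-x_u)d(u)\Big]+\Big[f(S_2)-I(P,S_2)\Big].$$
Deleting an object $u$ from a subset of $P$ lowers its overlap by at most $I(u,P)$. So by (7), the first bracket is at least $I(P\setminus A)$. By (3) and Lemma 4(a), the second bracket is at least $|S_2|(D/2-\omega)\ge0$. Now apply (8). ∎

**Lemma 9.** *In range (ii), $\ln N_{\rm NW}\ge(c^*-o(1))\kappa\ln(m/\kappa)$.*

*Proof.* Define
$$\ell:=\ln\frac{1+\gamma}{1-\rho},\qquad k:=\Big\lfloor\frac{(\rho^2-5\gamma)\kappa}{\ell}\Big\rfloor,\qquad t:=\Big\lfloor\min\Big\{\frac{\gamma G}\omega,\frac{\gamma b}8\Big\}\Big\rfloor .$$
Then $t=\Omega(m/L^2)$, and in particular $k=o(t)$.

Take any search tree whose leaves are pruned by $U_{\rm NW}$. Call a branching *critical* if its object lies in $Y\cup Q$. For each $k$-subset $\Sigma$ of $\{1,\dots,t\}$, walk down from the root as follows. At a branching on $v$, include $v$ if $v\in H$ and exclude it otherwise. The only exception is the $i$-th critical branching for $i\in\Sigma$, where we make the opposite choice. Stop after $t$ critical branchings.

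We claim that no node on the walk is pruned. At such a node we have $A\subseteq P$, $E\cap H\subseteq Y$ and
$$j:=\max\{|A\cap Q|,|E\cap Y|\}\le k .$$
At most $t$ objects of $Y\cup Q$ are fixed. Obtain $X$ from $H$ by removing $j$ objects of $Y$ and adding $j$ objects of $Q$. The removed objects are those of $E\cap Y$, completed by free objects. The added objects are those of $A\cap Q$, completed by free objects. Since $k\le t\le\gamma b/8$, this is possible, and $X$ meets the conditions of Lemma 8.

By Lemma 3(a),
$$d(X)\ge d(H)-k(\ell+o(1))\eta\ge d(H)-(\rho^2-5\gamma+o(1))G .$$
By Lemma 4, $I(P)=((1+\gamma)^2+o(1))G$ and
$$I(P\setminus A)\ge I(Y\cup Q)-t\omega\ge\big((\rho+\gamma)^2-\gamma-o(1)\big)G .$$
Lemmas 7 and 8 therefore give
$$\frac{U_{\rm NW}(A,B)-f(\mathrm{OPT})}{G}\ge(1-\gamma)-(\rho^2-5\gamma)-(1+\gamma)^2+(\rho+\gamma)^2-\gamma-o(1)=\gamma+2\rho\gamma-o(1).$$
Since $G\to\infty$, the claim follows.

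Thus no walk meets a leaf, and every walk completes its $t$ critical branchings. Walks for different sets $\Sigma$ diverge, so they end in disjoint subtrees. The tree has at least $\binom tk\ge(t/k)^k$ leaves, and
$$\ln N_{\rm NW}\ge\Big(\frac{\rho^2-5\gamma}{\ell}-o(1)\Big)\kappa\ln\frac m\kappa .$$
Take $\rho=1-\mathrm e^{-z}$ for the maximizer $z$ in the definition of $c^*$, and let $\gamma\to0$. ∎

In range (iii), we can handle an even tighter bound, the standard coverage relaxation
$$U_{\rm LP}(A,B):=\max_x\sum_{w\in W}\min\Big\{1,\sum_{v:\,w\in\Gamma(v)}x_v\Big\}.$$
Bounding the minimum by its first argument for $w\in\Gamma(S)$, and by its second argument otherwise, shows that $U_{\rm LP}\le U_{\rm NW}$.

**Lemma 10.** *In range (iii), every search tree whose leaves are pruned by $U_{\rm LP}$ has at least $\binom nb^{1-o(1)}$ leaves.*

*Proof.* Fix $\gamma\in(0,1)$. We show that no node with $|A|\le(1-\gamma)b$ and $|E|\le n/10$ is pruned. Put
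$$r:=\Big\lfloor\min\Big\{\gamma b,\frac1{2p}\Big\}\Big\rfloor,\qquad \xi:=\sqrt{bL\min\{g(b),bD\}}+bL .$$
The assumption $b\le(1-\varepsilon)\tau$ gives $g(b)\ge D^{\varepsilon-o(1)}/p$ and $b\le L/p$. Hence $\xi=o(g(b))$. Also $g(b)\le g(b-r)\le2g(b)$.

Extend $A$ inside $B$ to a set $A'$ of size $b-r$. Put $F':=B\setminus A'$ and $Z:=W\setminus\Gamma(A')$, and note that $|F'|\ge0.8n$. Take $x=1$ on $A'$, $x=r/|F'|$ on $F'$, and $x=0$ on $E$. Each word of $Z$ receives total weight at most $(D+\sigma)r/|F'|\le1$. So Lemma 2(c) gives
$$U_{\rm LP}(A,B)\ge n-(1-rp)|Z|-3r\sqrt{p|Z|}.$$
By Lemma 2(b), $|Z|\le g(b-r)+O(\xi)=O(g(b))$ and $f(\mathrm{OPT})\le n-g(b)+O(\xi)$. Moreover $r^2p\,g(b)\le b\min\{g(b),bD\}$, so $r\sqrt{p|Z|}=O(\xi)$. It follows that
$$U_{\rm LP}(A,B)-f(\mathrm{OPT})\ge g(b-r)\big((1-p)^r-1+rp\big)-O(\xi)\ge\tfrac14\,g(b)(rp)^2-O(\xi).$$
The last step uses $(1-p)^r\ge1-rp+\binom r2p^2-\binom r3p^3$, together with $rp\le1/2$ and $r\to\infty$.

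If $bp>1$, the main term is $\Omega(g(b))$, which dominates $\xi$. If $bp\le1$, the main term is $\Omega(b^2\mu)$ while $\xi=O(b\sqrt{DL})$. It again dominates, because $b\mu/\sqrt D=b/b_*^2\ge n^\varepsilon$. So the node is not pruned.

Consequently, every sequence of $\lfloor n/10\rfloor$ decisions with exactly $\lfloor(1-\gamma)b\rfloor$ inclusions leads to its own node of the tree. The logarithm of the number of leaves is therefore at least $(1-\gamma-o(1))\,b\ln(n/b)$. Since $b=o(n)$, we have $\ln\binom nb=(1+o(1))\,b\ln(n/b)$. Let $\gamma\to0$. ∎

**Lemma 11.** *In range (iv), $N_\Lambda=1$ and $N_0\ge2^{1/p}$.*

*Proof.* Every word has degree at least $D-\sigma$. By averaging, while uncovered words remain, each greedy step covers at least a $(1-o(1))p$ fraction of them, and at least one. After $\lceil(1+\varepsilon/2)\tau\rceil$ steps, at most $n/D=1/p$ words remain. Another $1/p=o(\tau)$ steps cover these. Thus some greedy prefix $S$ has $f(S)=n$, and $U_S=n=f(\mathrm{OPT})$ at the root.

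Now take a node of depth at most $1/p$, and let $Z:=W\setminus\Gamma(A)$. Lemma 2(b) gives $|Z|\ge n/4$. By Lemma 2(c), the average of $f(v\mid A)$ over free objects is at least $(1-o(1))p|Z|$. As $2/p\le b-|A|\le|F|$,
$$U_0(A,B)\ge n-|Z|+(2-o(1))|Z|\ge n+1 .$$
No such node is pruned, so $N_0\ge2^{1/p}$. ∎

*Proof of Theorem 1.* By (1), parts (i) and (ii) follow from Lemmas 6 and 9, and part (iv) follows from Lemma 11. Lemma 10 gives the lower bound in (iii). For the upper bound, branch until $|A|=b$ or $A=B$. The leaves are pruned and have distinct sets $A$, so $N_0\le\sum_{j\le b}\binom nj\le(\mathrm en/b)^b$. ∎

### 3.3 Discussion

The tree size in Lemma 6 can be achieved without knowing the optimum. The proof of Lemma 5 builds a feasible solution in polynomial time. Using it as an incumbent justifies every pruning step on which the count (5) relies.

The theorem also separates two uses of $\Lambda$. When $bp\to0$, Lemma 2 shows that every $b$-set has value $(1+o(1))bD$ and that $\Lambda\le b(D+\sigma)$. So throughout range (ii), $\Lambda$ certifies that the greedy solution is within a factor $1-o(1)$ of optimal, although proving exact optimality takes a stretched exponential number of nodes.

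## 4 Constant Average Degree

The experiment in [1] has $np=2$, so we also consider constant $np$. The estimates here are coarser, and they concern $U_\Lambda$ rather than $U_{\rm NW}$. Let $\tau'$ be the least number of objects that cover $\Gamma(V)$.

**Theorem 12.** *Let $np=D$ be a positive constant.*

*(a) If $b=n^{\theta+o(1)}$ for a fixed $\theta\in(1/2,1)$, then whp both $\ln N_\Lambda$ and $\ln N_0$ equal $n^{2\theta-1+o(1)}$.*

*(b) For fixed $\varepsilon>0$, whp $N_\Lambda\ge2^{\Omega(n)}$ for all $b$ with $\varepsilon n\le b\le\tau'-\varepsilon n$.*

*Proof.* Standard Chernoff and Chebyshev estimates show that whp all object degrees are at most $L$, $\sum_vd(v)^2=O(n)$ and $f(V)=\Omega(n)$. Hence $\tau'=\Omega(n/L)$. The sum $s_t$ of the $t$ largest object degrees is at most $\min\{tL,C\sqrt{tn}\}$.

*Upper bound in (a).* Given the object degrees, $\mathbb E\,I(K)\le2b^2L^2/n$. So whp $I(K)\le b^2L^3/n=o(b)$. Branch on the at most $2I(K)$ objects of $K$ that overlap another object of $K$, stopping early if $|A|=b$. When all of them are fixed, at least $b$ objects of $K$ remain free. Their marginal gains equal their degrees, so they are at least every marginal gain outside $K$. A maximizer $T$ in $U_0$ can thus be chosen among them, and then $U_0=f(A\cup T)\le f(\mathrm{OPT})$. Hence $N_0\le2^{2I(K)}$.

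*Lower bounds.* A *$k$-pair* is a connected component consisting of two objects, one shared word, and $k$ further words for each object. For $k=O(L)$, the number $h$ of $k$-pairs has expectation
$$(1+o(1))\,\frac n2\cdot\frac{D^{2k+2}\,\mathrm e^{-(2k+3)D}}{(k!)^2}.$$
Two distinct candidates for such a component are either incompatible or vertex disjoint. In the latter case, their joint probability is $(1-p)^{-4(2k+1)}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, $h=(1+o(1))\mathbb Eh$ whp whenever $\mathbb Eh\to\infty$.

In (a), take $k=\lceil(1-\theta+\gamma)L/\ln L\rceil$ for a small fixed $\gamma>0$. Then $h=n^{2\theta-1-2\gamma+o(1)}$. The expected number of objects of degree at least $k$ is at most $nD^k/k!=o(b)$, so whp there are fewer than $b$ of them. In (b), take $k=\lceil1/\varepsilon\rceil+1$. Then $h=\Omega(n)$ and $k>n/b$.

In both cases, $\mathrm{OPT}$ has a member whose removal uncovers fewer than $k$ words. So $\mathrm{OPT}$ contains both objects of every $k$-pair, since otherwise a swap would improve it.

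Consider a node of depth at most $t$. It contains a feasible set $X$ with $|\mathrm{OPT}\setminus X|\le t$, obtained from $\mathrm{OPT}$ by removing $E$, adding $A$, and dropping at most $|A|$ free objects. Then $f(X)\ge f(\mathrm{OPT})-s_t$, and $T:=X\setminus A$ contains both objects of at least $h-2t$ of the $k$-pairs. Take any base set $S\supseteq A$, and let $j:=|T\cap S|$.

Suppose that at least $j$ objects of $F\setminus T$ have positive marginal gain on $S$. Use $j$ of them in place of $T\cap S$. At least $h-2t-j$ pairs lie in $T\setminus S$, and their shared words are counted twice. Thus
$$U_S\ge f(S\cup X)+(h-2t-j)+j\ge f(\mathrm{OPT})+h-2t-s_t .$$
Otherwise, at most $|T|\le b-|A|$ free objects have positive gain, and $U_S$ counts all of them. Since $\tau'\le b+f(V)-f(\mathrm{OPT})$, we get
$$U_S\ge f(B)\ge f(V)-s_t\ge f(\mathrm{OPT})+\tau'-b-s_t .$$

Choose $t=\lfloor h/(2L)\rfloor$ in (a), and $t=\lfloor cn\rfloor$ with a small constant $c>0$ in (b). Both lower bounds are then at least $f(\mathrm{OPT})+1$. Hence $N_\Lambda\ge2^t$. Letting $\gamma\to0$ in (a) and using (1) finishes the proof. ∎

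## 5 Further Discussions

Zhang et al. [5] strengthen $\Lambda$ in three ways, and Theorem 1 applies to the resulting bounds as follows.

- Their *unified* bounds share one fractional point among several base sets. The bound $U_{\rm NW}$ does so for all base sets.
- Their *slicing* constraints use the prefixes $V_j$ of an ordering of the objects. At a point $x$ and base set $S$, they permit the value
$$\min_j\Big\{f(S\cup V_j)+\sum_{v\notin V_j}x_vf(v\mid S)\Big\}\ge\min_j\Phi_{S\cup V_j}(x).$$
So slicing never gives a bound below $U_{\rm NW}$.
- Their *removing* terms are multiples of $f(v\mid V\setminus\{v\})$. Under the assumptions of Theorem 1 these vanish whp, since every word lies in at least two objects.

The lower bounds in (ii) and (iii) thus hold for these strengthenings, provided that the removing terms refer to the original ground set. If the terms are recomputed at each node with $B$ in place of $V$, they need not vanish, and our proof of (ii) does not cover that variant.

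## 6 Related Work

**Bounds for submodular maximization.** The inequalities defining $U_{\rm NW}$ come from the integer programming formulation of Nemhauser and Wolsey [7]. Leskovec et al. [8] used the final greedy solution as a base set, and Tang et al. [1] minimized over all greedy prefixes. Balkanski et al. [9] and Zhang et al. [5] developed tighter instance-specific bounds, and Münch and Raach [10] developed an exact solver. We know of no earlier asymptotic analysis of the search trees that these bounds produce on random coverage instances.

**Random coverage.** Earlier work studies solution quality and integrality gaps. Vercellis [11] and Arpino et al. [12] treat random set cover and hitting set. The greedy covering argument in Lemma 11 is standard in that literature. Takabe et al. [13] and Balkanski et al. [14] study approximation algorithms for maximum coverage on biregular and left-regular random graphs, respectively.

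**Tree sizes.** Lower bounds that hold for every branching rule go back to Jeroslow [15] and, for random instances, to Chvátal [16]. Counting paths that cannot be pruned, as in Lemmas 9 and 10, follows that tradition. Dey et al. [17] bound tree sizes for random integer programs by charging reduced costs against the integrality gap. Lemma 6 uses the same kind of charge, but against a gap that shrinks along the path, which is what produces $c^*$. Lemma 8 is the ingredient that extends the matching lower bound to all base sets.

Table 1 summarizes our results.

| Degree | Budget | Plain bound | $\Lambda$ | All base sets ($U_{\rm NW}$) |
|---|---|---|---|---|
| $n^{\delta+o(1)}$ | below $b_*$ | $O(b)$ | same | same |
| $n^{\delta+o(1)}$ | $b_*$ to $b_*^2$ | $(m/\kappa)^{(c^*+o(1))\kappa}$ | same | same |
| $n^{\delta+o(1)}$ | $b_*^2$ to $\tau$ | $\binom nb^{1+o(1)}$ | same | same |
| $n^{\delta+o(1)}$ | $\tau$ to $n/2$ | at least $2^{1/p}$ | $1$ | $1$ |
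| constant | $n^{\theta+o(1)}$, $\frac12<\theta<1$ | $\exp(n^{2\theta-1+o(1)})$ | same | not determined |
| constant | $\varepsilon n$ to $\tau'-\varepsilon n$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | not determined |

*Table 1. Least number of leaves, under the assumptions and margins of Theorems 1 and 12.*

## 7 Conclusion

We determined the logarithm of the smallest search tree, to first order, for random unit-cost coverage with polynomial degrees in two ranges of budgets. In both ranges, $\Lambda$ and the full Nemhauser–Wolsey relaxation give the same leading term as the plain bound. Beyond the covering threshold, $\Lambda$ saves a factor of at least $2^{1/p}$. The behavior inside the threshold windows remains open, as does the case of degrees that grow more slowly than any power of $n$. It is also open whether the coverage relaxation $U_{\rm LP}$ admits trees of polynomial size throughout range (ii).

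## Appendix A: Missing Proofs

*Proof of Lemma 2.* (a) By the Chernoff bound, a given degree fails the condition with probability at most $2\exp(-\sigma^2/(3D))=2n^{-3}$.

(b) For $|X|=k\ge1$, the variable $n-f(X)$ is binomial with mean $g(k)$ and variance at most $\min\{g(k),kD\}$. For large $C$, Bernstein's inequality bounds the failure probability by $2n^{-3k}$. Sum over the at most $n^k$ sets of each size.

(c) The number of edges is binomial with mean $p|X||Z|$. The lower-tail Chernoff bound gives failure probability at most $\mathrm e^{-2n}$, and there are $4^n$ pairs $(X,Z)$. ∎

*Proof of Lemma 3.* Let $\pi(k)$ and $q(k)$ be the probabilities that a $\mathrm{Bin}(n,p)$ variable equals $k$ and is at least $k$, respectively. Let $k_0$ be the largest integer with $nq(k_0)\ge b$.

Since $p\to0$ and $L=o(D)$, the moderate deviation estimate for the binomial distribution gives $\ln q(\lceil D+s\sqrt D\rceil)=-(1+o(1))s^2/2$ for $s=\Theta(\sqrt L)$. Therefore
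$$k_0-D=(1+o(1))\sqrt{2D\ln(n/b)}=(1+o(1))D/\eta .$$
The ratio
$$\frac{\pi(k+1)}{\pi(k)}=1-\frac{k+1-D-p}{(k+1)(1-p)}$$
decreases in $k$. It equals $1-(1+o(1))/\eta$ uniformly for $|k-k_0|\le\sqrt D$.

Let $k=k_0+z\eta$ be an integer, with $z$ bounded. Since $\eta\to\infty$ and $\sqrt D/\eta\to\infty$, comparison with geometric series gives
$$\pi(k)=(1+o(1))\mathrm e^{-z}\pi(k_0),\qquad q(k)=(1+o(1))\eta\,\pi(k).$$
In particular $q(k_0+1)=(1+o(1))q(k_0)$, so $nq(k_0)=(1+o(1))b$. Thus, uniformly for bounded $z$,
$$nq(k)=(1+o(1))\mathrm e^{-z}b,\qquad n\pi(k)=O(b/\eta).$$

The object degrees are independent and $b\to\infty$. So the number of objects of degree at least $k$ is concentrated around $nq(k)$. This gives $d(v_{\lceil\rho b\rceil})=k_0+(\ln(1/\rho)+o(1))\eta$. Taking $\rho=1$ shows $\lambda=k_0+o(\eta)$, and (a) follows.

For (b), whp all the intervals in question lie in $[k_0-2\eta,k_0+2\eta]$. Fix an integer subinterval with at most $2y+1$ points. The number of object degrees in it is binomial with mean $O(yb/\eta)$. By the Chernoff bound, it exceeds $C(yb/\eta+L)$ with probability at most $n^{-3}$. If the mean is $O(n^{-\varepsilon})$, the count reaches a large constant $C$ with probability $O(n^{-\varepsilon C})\le n^{-3}$. Take a union bound over the at most $n^2$ subintervals. ∎

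*Proof of Lemma 4.* Given the object degrees, the sets $\Gamma(v)$ are independent uniformly random subsets of the prescribed sizes. Each size is at most $2D$.

(a) A given word lies in at least $j$ objects of $K$ with probability at most $(4bp)^j$. Since $bp\le n^{-\varepsilon}$, there is a constant $j$ such that whp every word lies in at most $j$ objects of $K$.

Fix $u$, expose all other objects, and suppose that this multiplicity bound holds for $K\setminus\{u\}$. Then $I(u,K)$ is the sum of a sample without replacement from numbers in $[0,j]$. Its mean is at most $(2D/n)\cdot4bD=8b\mu$. Chernoff bounds remain valid for such samples [18, Theorem 4]. Since $\omega$ is at least six times the mean, $I(u,K)>\omega$ has probability at most $2^{-\omega/j}=o(1/n)$. Take a union bound over $u$.

(b) The variable $|\Gamma(u)\cap\Gamma(v)|$ is hypergeometric. Its mean is $d(u)d(v)/n=(1+o(1))\mu$, and its variance is at most its mean. Its conditional law given $\Gamma(u)$ does not depend on $\Gamma(u)$, so these variables are pairwise independent. Hence
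$$\operatorname{Var}I(X)\le\mathbb E\,I(X)=(1+o(1))\binom{|X|}2\mu\le0.6\,|X|^2\mu .$$
By Chebyshev's inequality,
$$\Pr\big[I(X)>|X|^2\mu+L^2\big]\le\frac{0.6|X|^2\mu}{(0.4|X|^2\mu+L^2)^2}\le L^{-2}.$$
In range (ii) we have $G\to\infty$, and Chebyshev's inequality gives the last assertion.

(c) By the Bonferroni inequalities, $f(X)-d(X)+I(X)$ is at most the sum of $|\Gamma(u)\cap\Gamma(v)\cap\Gamma(v')|$ over all triples in $K$. This sum has expectation at most $n\binom{2b}3(2p)^3=O(bp\,G)=o(G)$. Apply Markov's inequality. ∎
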